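# Estimating Identifiable Causal Effects at the Root-N Rate with Unmodeled Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double machine learning (DML) gives $\sqrt N$-consistent estimators of any identifiable causal effect, provided that the errors of its nuisance estimates have a product of order $N^{-1/2}$. The nuisances mix several causal mechanisms with latent variables, and this proviso can fail as soon as one mechanism is too complex to learn. This paper determines which mechanisms have to be modeled. Call a set of variables *harmless* if the effect remains identifiable when they are given a common hidden cause. For every graph and identifiable effect, with discrete or continuous variables of bounded density, we construct an estimator whose error is of order $N^{-1/2}$ plus the Rademacher complexity of the mechanisms outside a harmless set. The mechanisms inside the set are arbitrary, as are the laws of the latent variables and baseline covariates. Classes of VC type give the $\sqrt N$ rate and uniformly valid Wald intervals. For binary variables with a high-dimensional covariate we prove converses: if the unrestricted mechanisms do not form a harmless set, no estimator is uniformly consistent, and the complexity threshold is sharp up to logarithms. In that setting we also characterize the families of classes that permit uniform consistency.

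## 1 Introduction

Drawing a causal conclusion from observational data takes two steps. The first, *identification*, expresses the effect through the observed distribution, and complete algorithms decide from the causal graph when this can be done (Tian and Pearl 2003; Shpitser and Pearl 2006; Huang and Valtorta 2008). The second, *estimation*, needs further assumptions. Even under the back-door condition, no estimator is uniformly consistent when treatment and outcome depend arbitrarily on a high-dimensional covariate (Robins and Ritov 1997).

The usual assumption is that certain nuisance functions can be learned quickly. DML then has a bias bounded by a product of two nuisance errors (Chernozhukov et al. 2018). Jung, Tian, and Bareinboim (2021) carried this guarantee to every identifiable effect on discrete variables with their DML-ID estimator. Similar guarantees hold for particular graphs with continuous variables (Guo and Nabi 2024; Guo et al. 2025). Weighting estimators are available for all identifiable effects (Jung, Tian, and Bareinboim 2020; Bhattacharya, Nabi, and Shpitser 2022).

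When one factor of the product cannot be learned, the bound falls back to the error of the other, which is typically slower than $N^{-1/2}$. This loss is unavoidable if the nuisance estimates are black boxes (Balakrishnan, Kennedy, and Wasserman 2023; Jin and Syrgkanis 2024). In the back-door case it can be avoided by using the function class itself. Balancing weights need only a Donsker class for the outcome regression (Hirshberg and Wager 2021; see also Kallus 2020). There are related results for sparse propensities (Wang and Shah 2024) and under auxiliary rate conditions (Benkeser et al. 2017).

We ask what the corresponding statement is for an arbitrary graph. The two examples of Jung, Tian, and Bareinboim (2021) illustrate the answer. In both, we let every variable also depend on a high-dimensional baseline record.

**Example 1.** Take $W\to R\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$. The effect $P_x(y)$ is estimable at the $\sqrt N$ rate if the mechanisms of $\{R,X\}$, of $\{R,Y\}$, or of $\{W,X,Y\}$ lie in classes of VC type. If the modeled set contains none of these three, uniform consistency is impossible.

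**Example 2.** Take the edges $X_1\to Z,R,X_2$ and $Z\to X_2\to Y\leftarrow R$, with $X_1,Z,Y$ pairwise confounded. For $P_{x_1,x_2}(y)$, the minimal sets to model are $\{R,X_2\}$, $\{X_1,Z,Y\}$ and $\{X_1,X_2,Y\}$. In the last case, both nuisances that DML-ID pairs together, $P(y\mid r,x_2,z,x_1)$ and $P(r,x_2\mid z,x_1)$, involve an unrestricted mechanism.

The obstacle beyond the back-door case is that a nuisance is defined in a population reweighted by other nuisances. Those weights depend on variables that a bias correction is not allowed to use, so one balancing step does not remove the bias. We remove a fixed fraction of it at a time. Our contributions are the following.

1. We give a graphical criterion for the mechanisms that may be left unmodeled, and an algorithm that expresses the effect through the others (Thm. 1).
2. We construct an estimator that attains the Rademacher rate of the modeled mechanisms, in any graph and on any domains (Thm. 2). A variant is asymptotically normal (Thm. 3).
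3. We prove that the criterion is necessary and that the complexity threshold is nearly exact (Thm. 4, Cors. 1 and 2). We also characterize uniform consistency (Thm. 5).

All proofs are in Appendix A.

## 2 Preliminaries

**Notations.** $G$ is an acyclic directed mixed graph on $\mathbf V$, with $n=|\mathbf V|$ and a fixed topological order $\prec$. For $\mathbf T\subseteq\mathbf V$, we write $G(\mathbf T)$ for the induced subgraph, and $\mathbf T_{\preceq V}$, $\mathbf T_{\prec V}$ for the initial segments of $\mathbf T$. A *C-component* is a connected component under bidirected edges. The constant $K$ may change from line to line, and depends only on $n$ and the bound $\beta$ below. As is usual for empirical processes, suprema and minimizers are taken to be measurable.

**Structural Causal Models.** We observe $N$ independent copies of $(B,\mathbf V)$. The baseline covariate $B$ has an arbitrary unknown law on a space $\mathcal B$. It may affect every vertex and is not drawn in $G$. There is one latent variable for each bidirected edge and each vertex. These are independent of each other and of $B$, and have arbitrary laws.

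Each vertex $V$ takes values in a standard Borel space with a known probability measure $\nu_V$, which is uniform if the space is finite. Let $\nu=\prod_V\nu_V$. The *mechanism* of $V$ is its $\nu_V$-density $f_V(v\mid pa,b,u)$ given its parents, $B$, and its latent variables.

Fix $\beta\ge2$. For each $V$, let $\mathcal F_V$ be a class of conditional densities bounded by $\beta$, viewed as functions of $(b,\mathbf v)$. It may contain all such densities. The model $\mathfrak M$ consists of the structural causal models (SCMs) such that

$$f_V(\cdot\mid\cdot,\cdot,u)\in\mathcal F_V\ \text{ for all } V,u,\qquad p(\mathbf v\mid b)\ge1/\beta\ \text{ for all } b,\mathbf v,$$

where $p$ is the observed $\nu$-density. The second condition is positivity.

The target is $\psi=\mathbb E[h(\mathbf Y)\mid do(\mathbf x)]$, where $|h|\le1$ and $\mathbf X$ has at most $\beta$ joint values. We write $\psi(b)$ for the effect given $B=b$. The minimax risk is $\mathcal E_N=\inf_T\sup_{\mathfrak M}\mathbb E|T-\psi|$.

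**Causal Effect Identification.** The *C-factor* of $\mathbf T$ is $Q[\mathbf T](b,\mathbf v)=\mathbb E_u\prod_{V\in\mathbf T}f_V$. Thus $Q[\mathbf V]=p$. The definition gives three facts.

- (Q1) $Q[\mathbf T]$ is the product of the C-factors of the C-components of $G(\mathbf T)$.
- (Q2) If $V\in\mathbf T$ has no child in $\mathbf T$, then $\int Q[\mathbf T]\,d\nu_V=Q[\mathbf T\setminus V]$.
- (Q3) $\beta^{-n-1}\le Q[\mathbf T]\le\beta^n$.

Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors in $G(\mathbf V\setminus\mathbf X)$, and let $\varphi(\mathbf v)=h(\mathbf v_{\mathbf Y})1\{\mathbf v_{\mathbf X}=\mathbf x\}/\nu(\mathbf x)$. Then

$$\psi(b)=\int\varphi\,Q[\mathbf D]\,d\nu. \tag{1}$$

A *hedge* for a C-component $\mathbf E$ of $G(\mathbf D)$ is a set $\mathbf F\supsetneq\mathbf E$ such that $G(\mathbf F)$ has one C-component and every vertex of $\mathbf F\setminus\mathbf E$ has a child in $\mathbf F$. The distribution $P_{\mathbf x}(\mathbf y)$ is identifiable if and only if there is no hedge (Shpitser and Pearl 2006; Huang and Valtorta 2008).

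**Function Classes.** With independent random signs $\sigma_i$, the Rademacher complexity of a class is

$$\mathfrak R_N(\mathcal F)=\sup_{t_1,\dots,t_N}\ \mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(t_i).$$

A finite set is *$\gamma$-shattered* by $\mathcal F$ if there are levels $\ell(t)$ such that, for every sign pattern $\sigma$ on the set, some $f\in\mathcal F$ satisfies $\sigma(t)(f(t)-\ell(t))\ge\gamma$ throughout. The largest size of such a set is $\mathrm{fat}_\gamma(\mathcal F)$. Its supremum over $\gamma>0$ is the *pseudo-dimension*. Bounded classes of pseudo-dimension $d$ have $\mathfrak R_N=O(\sqrt{d/N})$.

## 3 Expressing Causal Effects through Modeled Mechanisms

In this section we write the effect as a weighted mean whose weights involve only the modeled mechanisms. The following criterion says when this can be done.

**Definition 1 (Harmless set).** For $\mathbf A\subseteq\mathbf V$, let $G_{\mathbf A}$ be $G$ with a bidirected edge between every two vertices of $\mathbf A$. The set $\mathbf A$ is *harmless* if $P_{\mathbf x}(\mathbf y)$ is identifiable in $G_{\mathbf A}$.

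Algo. 1 follows the recursion of Tian and Pearl (2003) in weighting form, as nested inverse weighting does (Bhattacharya, Nabi, and Shpitser 2022). It is arranged so that it never needs a conditional distribution from a C-component that meets $\mathbf A$.

The algorithm keeps a *point* $\xi$, which is a random value of $(b,\mathbf v)$, and a symbolic weight $\omega$. To *redraw* coordinate $V$ of $\xi$ is to replace it by a fresh draw from $\nu_V$. A *unit* $O$ is an observation together with all such draws.

The call REGISTER$(\mathbf S)$ creates a new unknown function $r_j$ for each $V\in\mathbf S$, and stores $(V_j,\xi_j,\omega_j)=(V,\xi,\omega)$. It returns the product of the new functions.

**Algorithm 1:** MODEL-ID$(\mathbf x,\mathbf Y,G,\mathbf A)$

1. For each C-component $\mathbf E$ of $G_{\mathbf A}(\mathbf D)$, set $\mathbf T\leftarrow\mathbf V$, $\xi\leftarrow(B,\mathbf V)$, $\omega\leftarrow1$. While $\mathbf T\ne\mathbf E$, apply the first case that fits. Here $\mathbf S$ is the C-component of $G_{\mathbf A}(\mathbf T)$ containing $\mathbf E$.
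   - (a) If some $V\in\mathbf T\setminus\mathbf E$ has no child in $\mathbf T$, redraw coordinate $V$ and delete $V$ from $\mathbf T$.
   - (b) If $\mathbf S=\mathbf T$, return FAIL.
   - (c) If $\mathbf S$ meets $\mathbf A$, set $q\leftarrow$ REGISTER$(\mathbf T\setminus\mathbf S)$, $\omega\leftarrow\omega/q(\xi)$ and $\mathbf T\leftarrow\mathbf S$.
   - (d) Otherwise set $q\leftarrow$ REGISTER$(\mathbf S)$, redraw every coordinate except $B$, and set $\omega\leftarrow q(\xi)$ and $\mathbf T\leftarrow\mathbf S$.
2. When the loop for $\mathbf E$ ends, set $q_{\mathbf E}\leftarrow$ REGISTER$(\mathbf E)$ if $\mathbf E$ avoids $\mathbf A$. Otherwise save $(\xi_0,\omega_0)\leftarrow(\xi,\omega)$.
3. At most one $\mathbf E$ meets $\mathbf A$. If none does, let $\xi_0$ be a fully redrawn point and let $\omega_0=1$.
4. Return $m_0(r)=\omega_0\,\varphi(\xi_0)\prod_{\mathbf E\cap\mathbf A=\emptyset}q_{\mathbf E}(\xi_0)$.

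The output involves $J=O(n^3)$ unknowns $r=(r_1,\dots,r_J)$. Each weight $\omega_j$ is a product of values of $r_1,\dots,r_{j-1}$ and their reciprocals.

Let $H_j$ consist of $B$ and the coordinates of $\xi_j$ that precede $V_j$, and let $\bar V_j$ be coordinate $V_j$ of $\xi_j$. For a bounded function $w(v)$, which may depend on $H_j$, define the residual

$$m_j(w;r)=\omega_j(r)\Big\{\int w(v)\,r_j(H_j,v)\,d\nu_{V_j}(v)-w(\bar V_j)\Big\}. \tag{2}$$

**Theorem 1 (Soundness and completeness of MODEL-ID).** *Algo. 1 fails if and only if $\mathbf A$ is not harmless. If it succeeds, every SCM in $\mathfrak M$ determines functions $r_j^*$ of $(b,\mathbf v_{\preceq V_j})$ such that:*

1. *each $r_j^*$ is a ratio of C-factors of two sets disjoint from $\mathbf A$;*
2. *$\mathbb E[m_j(w;r^*)\mid H_j]=0$ for every bounded $w$;*
3. *$\mathbb E[m_0(r^*)\mid B]=\psi(B)$.*

**Demonstration 1 (Algo. 1 for Example 1).** The maximal harmless sets are $\{W,Y\}$, $\{W,X\}$ and $\{R\}$. Take $\mathbf A=\{W,Y\}$. The algorithm divides by the density $r_1$ of $R$ given $(B,W)$, and then redraws $W$. It next divides by $r_2=Q[\{X\}]$, which is the density of $X$ given $(B,R)$ in the population weighted by $1/r_1$. Thus $m_0=\varphi/(r_1r_2)$. The weight $\omega_2=1/r_1$ depends on the observed $W$, which is not part of $H_2$.

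## 4 Sequentially Balanced Estimators

Plugging an estimate $\hat r$ into $m_0$ leaves an error linear in $\hat r-r^*$. We cancel it by subtracting residuals (2), which have mean zero at the truth. Exact cancellation would use coefficients that depend on the unmodeled mechanisms. However, we only need cancellation along the directions that the model allows.

A residual with coefficient $w$ has derivative $\omega_j\int w\Delta\,d\nu$ in the direction $\Delta$ of $r_j$. We cannot divide $w$ by $\omega_j$, since $w$ must be a function of $H_j$. We therefore ignore $\omega_j$ when choosing $w$ and take a short step. Because $\omega_j$ is positive and bounded, the step shrinks the derivative by a fixed factor. We repeat it on fresh folds, whose sizes decrease more slowly than the derivative does.

Let $\mathcal R_j$ be the convex hull of the functions $r_j^*$ over $\mathfrak M$, and let $\mathcal D_j=\mathcal R_j-\mathcal R_j$. By (Q3), there is $\eta=\eta(n,\beta)\in(0,1)$ such that all weights lie in $[\eta,1/\eta]$ on $\prod_j\mathcal R_j$. Put $\rho=1-\eta^2$, and let $s_N$ be the least nonnegative integer with $\rho^{s_N}\le1/N$. The constants $\kappa_j$ used below depend only on $n$ and $\beta$, and are given in (A.4).

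**Definition 2 (Sequentially balanced estimator).**

1. Assign the units independently to folds $I_t$. Fold $0$ has probability $p_0=1/2$. For $1\le j\le J$ and $0\le s<s_N$, fold $t=(j,s)$ has probability $p_t=(1-\sqrt\rho)\rho^{s/2}/(2J)$. Other units are discarded. Write $\mathbb P_tg=(Np_t)^{-1}\sum_{i\in I_t}g(O_i)$.
2. Choose a pilot $\hat r\in\prod_j\mathcal R_j$ that minimizes $\max_j\sup_{\Delta\in\mathcal D_j}|\mathbb P_0m_j(\Delta;r)|$ to within $1/N$. Here $\Delta$ stands for $w=\Delta(H_j,\cdot)$.
3. Set $\Psi(r)=\mathbb P_0m_0(r)$.
4. For $j=J,\dots,1$, and within each $j$ for $s=0,\dots,s_N-1$, do the following with $t=(j,s)$. Let $L_j$ be the derivative of the current $\Psi$ with respect to $r_j$ at $\hat r$. Choose functions $(w_i)_{i\in I_t}$, bounded by $c_t=\kappa_j\rho^s$, that minimize
$$\sup_{\Delta\in\mathcal D_j}\Big|L_j(\Delta)-\mathbb P_t\!\int w(v)\Delta(H_j,v)\,d\nu_{V_j}(v)\Big|. \tag{3}$$
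The choice uses only the values of $H_j$ from this fold. Replace $\Psi(r)$ by $\Psi(r)-\eta\,\mathbb P_tm_j(w;r)$.
5. Return $T_N=\Psi(\hat r)$.

The following is our main result.

**Theorem 2 (Rate of the estimator).** *If $\mathbf A$ is harmless, then for every $N$,*

$$\sup_{\mathfrak M}\ \mathbb E|T_N-\psi|\le K\Big(N^{-1/2}+\max_{V\notin\mathbf A}\mathfrak R_N(\mathcal F_V)\Big).$$

The bound does not involve the classes in $\mathbf A$, the latent laws, or the law of $B$. It assumes no convergence rate for any nuisance. The empty set is harmless for every identifiable effect, so the theorem covers all of them.

For example, suppose that each modeled vertex is binary, and that every individual's structural function $(b,pa)\mapsto v$ lies in a class of VC dimension $d$. Then the error is $O(\sqrt{d/N})$, however these functions vary across individuals.

For inference we use a *localized* version. Compute the pilot of step 2 once and call it $\tilde r$. Then run Def. 2 with $\mathcal R_j$ replaced by $\{r\in\mathcal R_j:\|r-\tilde r_j\|\le N^{-1/16}\}$. Here $\|\cdot\|$ is the $L_2$ norm of $\lambda$, the product of $\nu$ and the empirical law of $B$. Standard errors come from independent blocks, in the spirit of Ibragimov and Müller (2010).

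**Theorem 3 (Asymptotic normality).** *Let $\mathbf A$ be harmless, and let the classes outside $\mathbf A$ have finite pseudo-dimension. Fix $a>0$. Split the sample into $M$ blocks of size $m=\lfloor N/M\rfloor$. In each block, compute the localized estimator and add an independent $\mathcal N(0,a^2/m)$ variable. Let $\bar T$ be the mean of the $M$ results, and let $\hat s^2$ be their sample variance divided by $M$. If $M\to\infty$ slowly enough, then, uniformly over $\mathfrak M$,*

$$\hat s=O_P(N^{-1/2}),\qquad(\bar T-\psi)/\hat s\ \Rightarrow\ \mathcal N(0,1).$$

The added noise serves only to keep the variance from degenerating.

**Demonstration 2 (Thms. 2 and 3 for Example 2).** Take $\mathbf A=\{R,Z\}$, which adds the edge $R\leftrightarrow Z$. A hedge using this edge would contain $Z$, and hence its only child $X_2$. But $X_2$ has no bidirected edge, so $\mathbf A$ is harmless. Classes of finite pseudo-dimension for $X_1$, $X_2$ and $Y$ therefore give Wald intervals of length $O_P(N^{-1/2})$.

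## 5 Limits of Estimation

We now show that the assumptions of Thm. 2 are needed, already in the following *binary setting*. Every vertex takes values $\pm1$, the target is $P_{\mathbf x}(\mathbf y)$, the space $\mathcal B$ is infinite, and $\beta\ge2^n$. The class $\mathcal F_V$ consists of the densities $1+v\,g(b,pa)$ with $g(\cdot,pa)\in\mathcal H_V$ for every $pa$.

Each $\mathcal H_V\subseteq[-1,1]^{\mathcal B}$ is convex, is symmetric about zero, and contains the constants in $[-1,1]$. These conditions say that mechanisms may be mixed, may have their output flipped, and may ignore $B$. We call $V$ *unrestricted* if $\mathcal H_V$ contains all measurable functions into $[-1,1]$.

**Theorem 4 (Lower bound).** *In the binary setting, suppose that $\mathbf A$ is not harmless. Suppose that one set of $d$ points is $\gamma_V$-shattered by $\mathcal H_V$ for each $V\in\mathbf A$. Put $\gamma_V=1$ for $V\notin\mathbf A$, and let $\tau=\prod_V\gamma_V$ and $\gamma_*=\min_V\gamma_V$. Then*

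$$d\ge K/\tau^2\ \text{ and }\ N\le\sqrt d/(K\gamma_*)\quad\Longrightarrow\quad\mathcal E_N\ge\tau/K.$$

The proof hides a confounder of $\mathbf A$ in the covariate. It combines the randomization arguments of Robins and Ritov (1997) and Robins et al. (2009) with a weak-signal form of the parity models of Shpitser and Pearl (2006).

**Corollary 1 (Root-N or nothing).** *In the binary setting, let the vertices of $\mathbf A$ be unrestricted, and let all other classes have $\mathfrak R_N(\mathcal H_V)=O(N^{-1/2})$. If $\mathbf A$ is harmless, then $\mathcal E_N=O(N^{-1/2})$. Otherwise $\mathcal E_N\ge1/K$ for every $N$.*

**Corollary 2 (Complexity threshold).** *In the binary setting, let $\mathbf A$ be a maximal harmless set whose vertices are unrestricted. If $\mathcal E_N=O(N^{-1/2})$, then $\mathrm{fat}_\gamma(\mathcal H_V)=O(\gamma^{-2})$ for every $V\notin\mathbf A$. Conversely, these bounds imply $\mathcal E_N=O(N^{-1/2}\log^{3/2}N)$.*

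Consistency can hold even when no single set of mechanisms is simple, because different units can use different harmless sets. Let $d(\gamma)$ be the supremum of the sizes of sets that are $\gamma$-shattered by all the classes of some non-harmless $\mathbf A$. For two classes, joint shattering gives the mutual fat-shattering dimension of Hu and Peale (2023).

**Theorem 5 (Characterization of uniform consistency).** *In the binary setting, $\mathcal E_N\to0$ if and only if $d(\gamma)<\infty$ for every $\gamma>0$.*

**Demonstration 3 (Thm. 5 for Example 1).** The minimal non-harmless sets are $\{X,Y\}$, $\{R,W\}$, $\{R,X\}$ and $\{R,Y\}$. The effect is uniformly estimable exactly when these four pairs of classes have finite mutual dimension at every scale.

## 6 Conclusion

Mechanisms may be left unmodeled when the effect would survive their being confounded. The cost of estimation is then bounded by the Rademacher complexity of the remaining mechanisms (Thm. 2), and classes of VC type give $\sqrt N$ inference for every identifiable effect (Thm. 3). Outside this criterion, uniform consistency fails (Cor. 1).

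The upper bounds assume bounded densities with respect to known reference measures for the vertices. The converses let unrestricted mechanisms depend on a shared baseline covariate; without one, we prove only sufficiency. The constants grow quickly with the graph. We make no claim of semiparametric or computational efficiency, and report no experiments.

# Appendix

## A Proofs

We use symmetrization, Dudley's entropy bound, and the following results.

- **(T1)** (Maurer 2016.) If each $h_i:\mathbb R^k\to\mathbb R$ is $L$-Lipschitz, then for any family of vectors $x_i(\theta)\in\mathbb R^k$,
$$\mathbb E\sup_\theta\sum_i\sigma_ih_i(x_i(\theta))\le\sqrt2L\sum_{l\le k}\mathbb E\sup_\theta\sum_i\sigma_ix_{il}(\theta).$$
If all the $h_i(x_i(\theta))$ vanish at one $\theta$, an absolute value on the left costs a factor of 2.
- **(T2)** (Fan 1953.) Let $F(w,\Delta)$ be affine in each argument on a product of convex sets. If the first set is compact Hausdorff and $F$ is continuous in $w$, then $\min_w\sup_\Delta F=\sup_\Delta\min_wF$.
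- **(T3)** (Mendelson and Vershynin 2003, Thm. 1.) There are absolute constants $c,C>0$ such that a class bounded by 1 has a $\delta$-net of size at most $(2/\delta)^{C\,\mathrm{fat}_{c\delta}}$ in $L_2$ of any probability measure, for $0<\delta<1$.
- **(T4)** (van der Vaart and Wellner 1996, Thms. 2.6.7 and 2.6.9.) A bounded class of finite pseudo-dimension has $L_2$ covering numbers polynomial in $1/\delta$, uniformly over probability measures. The closed convex hull of a class with such covering numbers has log-covering numbers $O(\delta^{-\alpha})$ for some $\alpha<2$.

### Proof for Theorem 1

Every iteration that does not fail shrinks $\mathbf T$. If the loop for $\mathbf E$ fails, then $\mathbf T$ is a hedge in $G_{\mathbf A}$. Conversely, a hedge $\mathbf F$ for $\mathbf E$ remains inside $\mathbf T$ at every step, so the loop cannot reach $\mathbf E$. This proves the first assertion.

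When $V$ is registered with current set $\mathbf T$, define
$$r^*=Q[\mathbf T_{\preceq V}]\big/Q[\mathbf T_{\prec V}].$$
Let $\mathbf S'$ be the C-component of $V$ in $G_{\mathbf A}(\mathbf T)$. By (Q1), $r^*=Q[\mathbf S'_{\preceq V}]/Q[\mathbf S'_{\prec V}]$. The set $\mathbf S'$ avoids $\mathbf A$. In case (c) this holds because $\mathbf A$ is a clique, so $\mathbf A\cap\mathbf T\subseteq\mathbf S$. This proves item 1. The ratios telescope, so at $r^*$ each call to REGISTER returns the C-factor of its argument.

We claim that, at $r^*$, the loop preserves the identity
$$\mathbb E[\omega\,g(\xi)\mid B]=\int g\,Q[\mathbf T]\,d\nu\quad\text{for all bounded }g. \tag{A.1}$$
It holds initially because $Q[\mathbf V]=p$. In case (a), apply it to $\int g\,d\nu_V$ and use (Q2), noting that $Q[\mathbf T\setminus V]$ does not depend on coordinate $V$. In case (c), apply it to $g/Q[\mathbf T\setminus\mathbf S]$ and use (Q1). In case (d), the new point has law $\nu$ given $B$, and its weight is $Q[\mathbf S]$.

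Integrate the coordinates after $V$ out of $Q[\mathbf T]$ in reverse order. This leaves $Q[\mathbf T_{\preceq V}]=r^*Q[\mathbf T_{\prec V}]$. Hence $r_j^*$ is the conditional density of $\bar V_j$ given $H_j$ under the law weighted by $\omega_j(r^*)$, which is item 2. Item 3 follows from (A.1), (Q1) and (1). □

### Proof for Theorem 2

We condition on the covariates $b_1,\dots,b_N$, and put
$$\psi_N=\frac1N\sum_i\psi(b_i),\qquad\bar Pg=\frac1N\sum_i\mathbb Eg(O_i).$$

Let $\xi_j'$ be $\xi_j$ with coordinate $V_j$ redrawn. We write $\int g$ for $\int g(H_j,v)\,d\nu_{V_j}(v)$, which is the average of $g(\xi'_j)$ over the fresh draw. Below, $\xi$ ranges over the $\xi'_j$ and the points of Algo. 1, and $\xi^{(i)}$ is its value for unit $i$.

Under $\bar P$, each $\xi$ has a $\lambda$-density in $[1/\beta,\beta^n]$, since that density is a marginal of $p(\mathbf v\mid b)$. So the $L_1$ and $L_2$ norms at different points are comparable.

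**Lemma A.1 (Error decomposition).** *Let*
$$\Lambda=1+\max_{j,\xi}\ \mathbb E\sup_{\Delta\in\mathcal D_j}\sum_i\sigma_i\Delta(\xi^{(i)}).$$
*For the final $\Psi$, write $T_N-\psi_N=\mathsf S+\mathsf R$ with $\mathsf S=\Psi(r^*)-\psi_N$ and $\mathsf R=\Psi(\hat r)-\Psi(r^*)$. Then*
$$\mathbb E\mathsf S=0,\qquad\mathbb E\mathsf S^4\le KN^{-2},\qquad\mathbb E|\mathsf R|\le K\Lambda/N.$$

*Proof.* Put $c_0=1$. The choice of the fold probabilities gives $\sum_tc_t/p_t\le K$.

**Step 1: uniform deviations.** Let $\zeta_t$ be the supremum of $|\mathbb P_tg-\bar Pg|$ over the functions
$$|\Delta(\xi)|^k,\qquad\textstyle\int|\Delta|^k,\qquad m_j(\Delta;r),$$
where $k\in\{1,2\}$, $j\le J$, $\Delta\in\mathcal D_j$ and $r\in\prod_l\mathcal R_l$.

Each of these is a Lipschitz function of boundedly many values of $\Delta$ and $r-r^*$, or an average of such a function over a fresh draw. Each vanishes at $\Delta=0$, and $r_l-r_l^*\in\mathcal D_l$. Symmetrize the independent terms $1\{i\in I_t\}g(O_i)$, remove the averages by Jensen's inequality, and apply (T1). This gives $\mathbb E\zeta_t\le K\Lambda/(Np_t)$. Therefore
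$$\zeta:=\frac1N+\sum_tc_t\zeta_t\quad\text{satisfies}\quad\mathbb E\zeta\le K\Lambda/N. \tag{A.2}$$

**Step 2: the pilot.** By Thm. 1, $\bar Pm_j(\Delta;r^*)=0$. The pilot criterion is thus at most $\zeta_0$ at $r^*$. It follows that $|\bar Pm_j(\Delta;\hat r)|\le2\zeta$ for all $j$ and all $\Delta\in\mathcal D_j$.

With $\Delta_j=\hat r_j-r_j^*$, we have the identity
$$m_j(\Delta_j;\hat r)=m_j(\Delta_j;r^*)+\omega_j(r^*)\textstyle\int\Delta_j^2+\big(\omega_j(\hat r)-\omega_j(r^*)\big)\big\{\int\Delta_j\hat r_j-\Delta_j(\xi_j)\big\}.$$
The weight $\omega_j$ is bounded below, and is Lipschitz in the values of $r_1,\dots,r_{j-1}$. Taking means and using the Cauchy–Schwarz inequality gives
$$\|\Delta_j\|^2\le K\zeta+K\|\Delta_j\|\sum_{l<j}\|\Delta_l\|.$$
By induction on $j$,
$$\sum_j\|\Delta_j\|^2\le K\zeta. \tag{A.3}$$

**Step 3: the derivatives contract.** Let $\|\Delta\|_j=\bar P\int|\Delta|$. Consider the term contributed to $\Psi$ by fold $t$, where $t=0$ or $t=(j',s)$ with $j'>j$. Its derivative along $\Delta\in\mathcal D_j$ is at most a constant times $c_t\sum_\xi\mathbb P_t|\Delta(\xi)|$ in absolute value. It is therefore at most $K_1c_t(\|\Delta\|_j+\zeta_t)$, where $K_1$ does not depend on the $\kappa$'s. Define, downward in $j$,
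$$\kappa_j=K_1\Big(1+\frac1{1-\rho}\sum_{j'>j}\kappa_{j'}\Big). \tag{A.4}$$

Just before round $t=(j,0)$, we then have
$$|L_j(\Delta)|\le c_t\|\Delta\|_j+e\quad\text{for all }\Delta\in\mathcal D_j, \tag{A.5}$$
with $e=K_1\zeta$.

Suppose that (A.5) holds before a round $t=(j,s)$. The feasible set for $(w_i)$ is convex and weak-star compact, and $\mathcal D_j$ is convex and symmetric. By (T2), the minimum of (3) equals
$$\sup_{\Delta\in\mathcal D_j}\big\{L_j(\Delta)-c_t\,\mathbb P_t\textstyle\int|\Delta|\big\}\le e+c_t\zeta_t.$$
After the update, the derivative is
$$\big\{L_j(\Delta)-\mathbb P_t\textstyle\int w\Delta\big\}+\mathbb P_t\big[(1-\eta\,\omega_j(\hat r))\int w\Delta\big].$$
Since $0\le1-\eta\,\omega_j(\hat r)\le\rho$, its absolute value is at most
$$\rho c_t\|\Delta\|_j+e+2c_t\zeta_t.$$
This is (A.5) for the next round, with $e$ increased by $2c_t\zeta_t$.

After $s_N$ rounds, $\sup_{\mathcal D_j}|L_j|\le K\zeta$. Later rounds leave $L_j$ unchanged, because $m_l$ does not involve $r_j$ when $l<j$.

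**Step 4: the remainder.** Expand the final $\Psi$ about $\hat r$. By Step 3, the linear terms total at most $K\zeta$. The terms of $\Psi$ have bounded second derivatives on the range given by (Q3). The second-order remainder from fold $t$ is therefore at most $Kc_t(\sum_j\|\Delta_j\|^2+\zeta_t)$. Now (A.3) gives $|\mathsf R|\le K\zeta$, and (A.2) gives the bound on $\mathbb E|\mathsf R|$.

**Step 5: the noise.** By Thm. 1, $\mathbb P_0m_0(r^*)-\psi_N$ is a centered average of independent bounded variables.

For $t=(j,s)$, condition on the fold assignment, the earlier folds, and the values of $H_j$ in fold $t$. This fixes the $w_i$. By Thm. 1, the variables $m_j(w_i;r^*)$ for $i\in I_t$ are then independent, centered, and bounded by $Kc_t$. So $\mathbb P_tm_j(w;r^*)$ has mean zero and $L_4$ norm at most $Kc_t/(p_t\sqrt N)$. Summing over $t$ proves the claims about $\mathsf S$. □

It remains to bound $\Lambda$. A C-factor of a set avoiding $\mathbf A$ is an average over $u$ of products of members of the classes $\mathcal F_V$, $V\notin\mathbf A$. Averaging and taking convex hulls do not increase a Rademacher average. Products, and ratios on the range (Q3), are Lipschitz maps. By Thm. 1 and two applications of (T1),
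$$\Lambda\le1+K\max_{V\notin\mathbf A}\ \sup_{\mathbf v_1,\dots,\mathbf v_N}\ \mathbb E\sup_{f\in\mathcal F_V}\sum_i\sigma_if(b_i,\mathbf v_i). \tag{A.6}$$
Thm. 2 follows from Lemma A.1, (A.6), and $\mathbb E|\psi_N-\psi|\le N^{-1/2}$. □

### Proof for Theorem 3

Constants in this proof may also depend on the pseudo-dimensions. We first show that the localized estimator on $N$ units has $\mathbb E|\mathsf R|=o(N^{-1/2})$, uniformly over $\mathfrak M$ and the covariates. Put $\delta=N^{-1/16}$.

Before localization, $\mathbb E\zeta_0=O(N^{-1/2})$. Changing one unit changes $\zeta_0$ by $O(1/N)$, so the Efron–Stein inequality gives $\mathbb E\zeta_0^2=O(1/N)$. Step 2 holds with $\zeta_0+1/N$ in place of $\zeta$. Hence the event $\Omega$ that $\|\tilde r_j-r_j^*\|\le\delta$ for all $j$ fails with probability $O(N^{-1}\delta^{-4})=o(N^{-1/2})$. On its complement, $|\mathsf R|\le K\sum_tc_t/p_t\le K$.

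On $\Omega$, the localized classes are convex and contain $r^*$. Steps 2–4 apply with the suprema in $\zeta_t$ restricted to the nonrandom sets $\|\Delta\|\le2\delta$ and $\|r_l-r_l^*\|\le2\delta$. Step 5 holds regardless of $\Omega$. By Step 1, it suffices to show that
$$\mathbb E\sup_{\Delta\in\mathcal D_j,\ \|\Delta\|\le2\delta}\ \sum_i\sigma_i\Delta(\xi^{(i)})=o(\sqrt N). \tag{A.7}$$

We use an argument of Bousquet, Koltchinskii, and Panchenko (2002). Products of the modeled classes have polynomial covering numbers. By (T4), their C-factors have log-covering numbers $O(\epsilon^{-\alpha})$ for some $\alpha<2$. The same holds for the class $\mathcal R_j^0$ of ratios $r^*_j$.

Condition on the points $\xi^{(i)}$, and view functions as vectors in $\mathbb R^N$. Let $\Pi$ be the orthogonal projection onto the span of a minimal $\epsilon$-net of $\mathcal R^0_j$ in the empirical $L_2$ norm. Its rank is at most $\exp(K\epsilon^{-\alpha})$. Then
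$$\langle\sigma,\Delta\rangle\le|\Pi\sigma|\,|\Delta|+2\sup_{r\in\mathcal R_j^0}|\langle\sigma,(I-\Pi)r\rangle|.$$
By Dudley's bound, the last term has mean $O(\sqrt N\epsilon^{1-\alpha/2})$. Also, $\mathbb E|\Pi\sigma|\le\sqrt{\operatorname{rank}\Pi}$. By the argument of Step 1, the supremum of $|\Delta|^2/N$ over the local class has mean $O(\delta^2+N^{-1/2})$. Letting $N\to\infty$ and then $\epsilon\to0$ proves (A.7).

Now remove the conditioning on the covariates, and apply this within each block. The $k$th result, minus $\psi$ and multiplied by $\sqrt m$, has the form $S_k+R_k$. The $S_k$ are independent and identically distributed, with mean zero, variance at least $a^2$, and bounded fourth moment. Moreover, $\mathbb E|R_k|\le\epsilon_m$ for a sequence $\epsilon_m\to0$ that does not depend on the SCM.

Let $M\to\infty$ so slowly that $M\epsilon_m\to0$. Then $\sum_k|R_k|\to0$ in probability. Lyapunov's theorem applies to the mean of the $S_k$, and Chebyshev's inequality to their sample variance, along every sequence of SCMs. This proves both claims. □

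### Proof for Theorem 4

If a convex symmetric class $\gamma$-shatters a set, then every function from that set to $[-\gamma,\gamma]$ extends to a member. Indeed, half the difference of the witnesses for $\sigma$ and $-\sigma$ is a member $g_\sigma$ with $\sigma g_\sigma\ge\gamma$ on the set. No linear functional can separate a point of the cube from the convex hull of the $g_\sigma$, as one sees by taking $\sigma$ to be its sign pattern.

By symmetry of the classes, we may assume that $\mathbf y=(1,\dots,1)$. Let $\mathbf F$ be a hedge for a C-component $\mathbf E$ of $G_{\mathbf A}(\mathbf D)$. Then $\mathbf F\not\subseteq\mathbf D$, since $\mathbf E$ is a whole C-component.

**Step 1: a family of SCMs on $G_{\mathbf A}$.** A *term* $t$ consists of a set $\mathbf S_t$, a spanning tree of bidirected edges on it, and coefficients $k_{t,V}(pa_V)$ for $V\in\mathbf S_t$. Place an independent fair sign $u_{t,e}$ on each edge $e$ of each tree. Define mechanisms $1+v_Vg_V$ by
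$$g_V=\sum_{t:\,V\in\mathbf S_t}k_{t,V}\prod_{e\ni V}u_{t,e}.$$
The *value* of $t$ is $\prod_{V\in\mathbf S_t}v_Vk_{t,V}$.

In the expansion of $Q[\mathbf T]$, each vertex of $\mathbf T$ chooses at most one term. The mean over the signs vanishes unless each term is chosen by all of its vertices or by none. Thus $Q[\mathbf T]$ is the sum, over families of terms with pairwise disjoint sets inside $\mathbf T$, of the product of their values.

**Step 2: two SCMs with the same observed law.** Let each vertex of $\mathbf D\setminus\mathbf Y$ select one child in $\mathbf D$. Let $\mu_V$ be the product of the $v_W$ over the vertices $W$ that selected $V$. Put $\chi_{\mathbf S}=\prod_{V\in\mathbf S}v_V\mu_V$. Then $\chi_{\mathbf D}=\prod_{V\in\mathbf Y}v_V$. With $\theta=2^{-n-2}$, use the following terms.

- For each $V\in\mathbf D\setminus\mathbf E$, a *base term* on $\{V\}$ has coefficient $\theta\mu_V$.
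- One term on $\mathbf E$ has value $\tau\theta^n\chi_{\mathbf E}$. Its coefficient at $V$ is a positive multiple of $\mu_V$.
- For each $\mathbf J\subseteq(\mathbf F\cap\mathbf D)\setminus\mathbf E$, a term on $\mathbf F$ has value $\tau\theta^{n+|\mathbf J|}\chi_{\mathbf E\cup\mathbf J}$. To obtain this monomial, put the factor $\mu_V$ at each $V\in\mathbf E\cup\mathbf J$. For every other $W\in\mathbf F$, put the factor $v_W$ at one child of $W$ in $\mathbf F$.

In each non-base term, give the coefficient at $V$ the magnitude $\theta\gamma_V$. Then reduce it at one *pivot* vertex to reach the stated value. Take as pivot a vertex attaining $\gamma_*$ if the term contains one, and any vertex otherwise. Either way, the pivot coefficient has magnitude at most $\theta\gamma_*$. A term is switched off by setting this coefficient to zero.

Let $M_1$ have the term on $\mathbf E$ switched off, and let $M_2$ have the terms on $\mathbf F$ switched off. There are at most $2^n$ non-base terms. They contribute at most $\gamma_V/4$ to $|g_V|$, and the two SCMs differ by at most $\gamma_*/4$ in each $g_V$.

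Put $P_0=\prod_{V\in\mathbf D\setminus\mathbf E}(1+\theta\chi_{\{V\}})$. Step 1, with a sum over $\mathbf J$ for $M_1$, gives
$$Q_1[\mathbf V]=Q_2[\mathbf V]=Q_2[\mathbf D]=(1+\tau\theta^n\chi_{\mathbf E})P_0,\qquad Q_1[\mathbf D]=P_0.$$
The last equality uses $\mathbf F\not\subseteq\mathbf D$.

Every monomial on $\mathbf D$ integrates against $\varphi$ to $0$ or $2^{-|\mathbf Y|}$, and $\chi_{\mathbf D}$ gives $2^{-|\mathbf Y|}$. By (1), the effects of the two SCMs therefore satisfy
$$\Gamma:=\psi_2-\psi_1\ge2^{-n}\theta^{2n}\tau.$$

**Step 3: hiding the new edges in $B$.** Let $L$ be the vector of signs on the edges of $G_{\mathbf A}$ that are absent from $G$. Only vertices of $\mathbf A$ use $L$. Let $B$ be uniform on the $d$ shattered points. Attach an independent copy $\ell(b)$ of $L$ to each point, and substitute $\ell(B)$ for $L$ in $M_1$ and $M_2$.

For each fixed $\ell$, this gives two SCMs on $G$. Fix $V\in\mathbf A$, and fix its parents and remaining latent variables. On the shattered set, $g_V$ is one quarter of a constant in $[-1,1]$ plus one quarter of a function bounded by $\gamma_V$. It therefore extends to a member of $\mathcal H_V$ bounded by $1/2$. The other $g_V$ are constant in $b$ and bounded by $1/2$. So both SCMs belong to $\mathfrak M$.

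Over the choice of $\ell$, the effect built from $M_k$ has mean $\psi_k$ and variance at most $1/d$. If $d\ge K/\tau^2$ with $K$ large, it is within $\Gamma/4$ of $\psi_k$ with probability at least $0.95$.

**Step 4: the mixtures are close.** Take a Poisson sample size with mean $100N$. Under each mixture, the data at different points $b$ are independent. The number $k$ of observations at one point is Poisson with mean $100N/d$.

If $k\le1$, the two laws at that point agree, by Step 2. Given $\ell(b)$, the two densities of one observation are at least $2^{-n}$ and differ by at most $K\gamma_*$. By subadditivity and convexity, the squared Hellinger distance for $k\ge2$ observations is at most $Kk\gamma_*^2\le Kk(k-1)\gamma_*^2$. Taking the mean over $k$ and summing over the points bounds the total by $KN^2\gamma_*^2/d$. For $N\le\sqrt d/(K\gamma_*)$ with $K$ large, the mixtures are thus within $1/2$ in total variation.

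Suppose that an estimator has risk at most $\Gamma/100$ on $\mathfrak M$. The Poisson sample contains $N$ observations with probability at least $0.98$. By Markov's inequality and Step 3, the estimator applied to them is at distance less than $\Gamma/2$ from the corresponding $\psi_1$ or $\psi_2$ with probability at least $0.89$, under either mixture. This forces a total variation distance of at least $0.78$, a contradiction. □

### Proof for Corollaries 1 and 2

In the binary setting, split a Rademacher sum for $\mathcal F_V$ according to the value of the parents. This gives, for any covariates and any $\mathbf v_i$,
$$\mathbb E\sup_{f\in\mathcal F_V}\sum_i\sigma_if(b_i,\mathbf v_i)\le2^n\,\mathbb E\sup_{g\in\mathcal H_V}\sum_i\sigma_ig(b_i). \tag{A.8}$$
Cor. 1 follows from Thm. 2, and from Thm. 4 with all $\gamma_V=1$ and $d$ arbitrarily large.

For Cor. 2, fix $V\notin\mathbf A$. By maximality, $\mathbf A\cup\{V\}$ is not harmless. Suppose that $\mathcal E_N\le C_0N^{-1/2}$, and that $\mathcal H_V$ $\gamma$-shatters $d\ge K^2/\gamma^2$ points. Apply Thm. 4 with $\tau=\gamma_*=\gamma$ and $N=\lfloor\sqrt d/(K\gamma)\rfloor$. It gives $\gamma/K\le C_0N^{-1/2}$, and so $d=O(\gamma^{-2})$.

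Conversely, if $\mathrm{fat}_\gamma(\mathcal H_V)=O(\gamma^{-2})$, then (T3) and Dudley's bound truncated at $N^{-1/2}$ give $\mathfrak R_N(\mathcal H_V)=O(N^{-1/2}\log^{3/2}N)$. Now apply (A.8) and Thm. 2. □

### Proof for Theorem 5

If $d(\gamma)=\infty$, then Thm. 4 gives $\mathcal E_N\ge\gamma^n/K$ for every $N$.

Suppose instead that $d(\gamma)$ is always finite. Fix $\delta,\alpha\in(0,1)$, and put $\gamma=c\delta$ with $c$ from (T3). Condition on the covariates. For a set $I$ of units, let $\dim_V(I)$ be the largest size of a subset of $\{b_i:i\in I\}$ that $\mathcal H_V$ $\gamma$-shatters. This function is subadditive.

Choose a maximal set $J_V$ of units with $\dim_V(J_V)\le\alpha|J_V|$. By maximality, every nonempty $I$ disjoint from $J_V$ has $\dim_V(I)>\alpha|I|$. Partition the units into the groups
$$I_{\mathbf A}=\big\{i:\{V:i\notin J_V\}=\mathbf A\big\}.$$

Suppose that $\mathbf A$ is not harmless. Starting from $I_{\mathbf A}$, pass to a shattered subset for each $V\in\mathbf A$ in turn. Each step keeps at least a fraction $\alpha$, and the final set is shattered by all these classes. Hence $|I_{\mathbf A}|\le\alpha^{-n}d(\gamma)$. We estimate $\sum_{i\in I_{\mathbf A}}\psi(b_i)$ by zero.

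Suppose that $\mathbf A$ is harmless. We estimate the same sum by $|I_{\mathbf A}|$ times the estimator of Def. 2 on this group. The group depends only on the covariates, so Lemma A.1 applies. For $V\notin\mathbf A$, we have $I_{\mathbf A}\subseteq J_V$, and so $\dim_V(I_{\mathbf A})\le\alpha N$. By (T3) and the maximal inequality for a finite net, the Rademacher sum of $\mathcal H_V$ on this group has mean at most $KN(\delta+\sqrt{\alpha\log(2/\delta)})$.

Add the estimates and divide by $N$. Lemma A.1, (A.6) and (A.8) give
$$\mathcal E_N\le K\Big(N^{-1/2}+\delta+\sqrt{\alpha\log(2/\delta)}+\frac{d(c\delta)}{\alpha^nN}\Big).$$
Let $N\to\infty$, then $\alpha\to0$, and then $\delta\to0$. □
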